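\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A Short Proof of the Two-File Disguise-and-Squeeze Rates via Alternating Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-file MDS-TPIR, each of two files is spread over $N$ servers by an $(N,K)$-MDS code, and a user must fetch one of them while hiding the choice from any $T$ servers. For $T=2$ and $N\geq K+2$, Sun, Tao, Xu, and Zhang proved achievable rates for arbitrary linear MDS codes, and the rate $\frac{N^2-N}{N^2+KN-2K}$ for generalized Reed-Solomon (GRS) codes. These rates give infinitely many counterexamples to a conjecture of Freij-Hollanti et al.

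We give a simpler proof. Each server reads its share of a file as an alternating form and inserts one additively masked vector into it. The results are as follows.
\begin{itemize}
\item For $T=2$ and $N\geq K+2$, we obtain the same rates with zero error and the same file size, over any field with at least $N-1$ elements. The proof needs no random invertible matrices, random permutations, combination matrices, or Schwartz-Zippel argument.
\item In the same range, the GRS rate is optimal among zero-error linear schemes for every $K$. Sun et al.\ proved this for $K=2$.
\item For GRS storage over a field with at least $N+T-1$ elements and any $K,T<N$, the same idea gives a zero-error scheme of rate $\frac{N(N-1)}{2N(N-1)-(N-K)(N-T)}$.
\end{itemize}
\end{abstract}

\section{Introduction}

A request to a database can reveal as much as the record requested. {\it Private information retrieval} (PIR), introduced by Chor et al.~\cite{chor}, lets a user obtain a record while the servers learn nothing about which one it is. For large files the dominant cost is the download, so schemes are compared by their {\it rate}, the file size divided by the download size. The supremum of the achievable rates is the {\it capacity}.

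In the {\it MDS-TPIR} model, $M$ files are encoded separately by one $(N,K)$-MDS code, and any $T$ of the $N$ servers may pool their queries. The capacity is known if $K=1$ or $T=1$~\cite{SJ1,SJ2,BU}. For $K+T\leq N$, Freij-Hollanti, Gnilke, Hollanti, and Karpuk~\cite{FGHK} conjectured a general formula, the {\it FGHK conjecture}, whose value for two files is
\begin{equation}\label{eq:conj}
\frac{N}{N+K+T-1}.
\end{equation}
The conjectured rate is achievable with GRS storage, and it is optimal among linear schemes of full support-rank~\cite{DE,HFLH}. Sun and Zhang~\cite{SZ} recently studied that class of schemes with unresponsive and Byzantine servers. Outside the class the conjecture fails: Sun and Jafar~\cite{SJ3} achieved $3/5>4/7$ for $(M,N,T,K)=(2,4,2,2)$.

Sun, Tao, Xu, and Zhang~\cite{STXZ} turned this example into a general {\it disguise-and-squeeze} scheme. Their main result~\cite[Theorems III.4 and IV.4]{STXZ} says that for $(M,N,T,K)=(2,N,2,K)$ with $N\geq K+2$, the following rates are achievable:
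\begin{equation}\label{eq:rates}
R=\begin{cases}
\dfrac{N^2-N}{2N^2-2N+K^2-NK} & \text{for any linear MDS code with } N\leq 2K,\\[3mm]
\dfrac{N^2-N}{N^2-N+2NK-K^2-K} & \text{for any linear MDS code with } N>2K,\\[3mm]
\dfrac{N^2-N}{N^2+KN-2K} & \text{for any GRS code.}
\end{cases}
\end{equation}
We know of no other proof of this result.

This paper proves \eqref{eq:rates} with a different scheme, in which a server receives a single vector of length $N$ for each file. Privacy becomes a one-time-pad argument, and the interference is removed using one identity for alternating forms.

Several ingredients are borrowed. The masks are Shamir shares~\cite{Shamir}, and their analysis by Schur products is from~\cite{FGHK}. Downloading some symbols separately and the others as sums is from~\cite{SJ1,SJ3}. The indexing of a file by $K$-subsets of servers, the two types of queried symbols, and the unequal downloads all have counterparts in~\cite{STXZ}. That paper also uses exterior products, to build auxiliary subspaces when $T\geq3$. Exterior algebra has been used for regenerating codes as well~\cite{DW,DLW}. The new step is to treat the whole stored share as one alternating form, which makes an additive mask sufficient.

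The paper is organized as follows.
\begin{itemize}
\item Section~\ref{sec:pre} fixes the model and outlines the proof in~\cite{STXZ}.
\item Sections~\ref{sec:main} and~\ref{sec:grs} prove \eqref{eq:rates} using only elementary linear algebra. The later sections are not needed for this.
\item Section~\ref{sec:conv} shows that for $M=T=2$, $N\geq K+2$, and GRS storage, no zero-error linear scheme beats the third rate in \eqref{eq:rates}. This extends~\cite[Theorem VI.5]{STXZ} from $K=2$ to all $K$.
\item Section~\ref{sec:T} treats two GRS-coded files and arbitrary $T<N$. It replaces the $\epsilon$-error schemes of~\cite{STXZ} by zero-error schemes of at least the same rate, as asked for in the conclusion of that paper.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

Write $[a:b]=\{a,\dots,b\}$ and $[n]=[1:n]$. The standard basis of $\F^N$ is $e_1,\dots,e_N$. Given indexed vectors $b_i$ and an index set $\cI$, we write $b_{\cI}$ for the list of the $b_i$, $i\in\cI$, in increasing order of index.

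\subsection{The model}

There are two independent uniform files $W_1,W_2\in\F^{s\times K}$, each of size $L=sK$. The storage code $\cC\subseteq\F^N$ is generated by a $K\times N$ matrix ${\bf G}$ with columns $g_1,\dots,g_N$, any $K$ of which are linearly independent. Thus any $K$ coordinates determine a codeword. Server $n$ holds $W_{mn}=W_mg_n\in\F^s$ for $m\in[2]$.

To obtain $W_\theta$, the user sends random queries $Q_1,\dots,Q_N$ that are independent of the files. Server $n$ computes an answer $A_n$ from $Q_n$ and its data. We require:
\begin{itemize}
\item {\it Correctness (zero error):} the queries and answers always determine $W_\theta$.
\item {\it Privacy:} the joint distribution of any $T$ queries does not depend on $\theta$.
\end{itemize}
The rate is $R=L/D$, where $D$ is the number of downloaded symbols. In~\cite{STXZ} the denominator is the sum of the $q$-ary entropies $H(A_n)$. This sum is at most $D$, so our rates are achievable under that convention too.

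\subsection{A short account of the original proof}

The scheme of~\cite{STXZ} sends each server $\binom{N-1}{K-1}$ vectors of length $\binom NK$ per file. Its proof has three main parts.
\begin{enumerate}
\item A row-MDS matrix adapted to ${\bf G}$ is shown to exist over large fields, by the Schwartz-Zippel lemma.
\item Two different families of query sets are built, one for each role of a file. Their pairwise overlaps are matched, and they are hidden by random invertible matrices of order $\binom NK$ and by $2N$ random permutations.
\item The permutations keep a server from knowing which of its symbols are redundant. A further theorem therefore supplies combination matrices that work for every outcome of the permutations.
\end{enumerate}
Below, the first part becomes a kernel computation and the second becomes the single formula \eqref{eq:query}. The third is not needed.

\section{An MDS-TPIR scheme from alternating forms}\label{sec:main}

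Throughout this section $M=T=2$ and $N\geq K+2$. We first show the scheme on the parameters of Sun and Jafar. The general proof does not depend on the example.

\subsection{An example with four servers}

\subsubsection{Storage}
Let $N=4$, $K=2$, and $q=3$. Arrange the $12$ symbols of a file as two skew-symmetric $4\times4$ matrices $\Omega_1,\Omega_2$. Server $n$ holds $\Omega_n$, where $\Omega_3=\Omega_1+\Omega_2$ and $\Omega_4=\Omega_1+2\Omega_2$.

\subsubsection{The disguising phase}
Independently for each file, draw $p=(1,0,*,*)$ and $p'=(0,1,*,*)$ with independent uniform starred entries. Send $v_n$ to server $n$, where
\[
(v_1,v_2,v_3,v_4)=\begin{cases}(p,\;p',\;p+p',\;p+2p') & \text{for the undesired file,}\\
(p,\;p',\;p+p'+e_3,\;p+2p'+e_4)& \text{for the desired file.}\end{cases}
\]
In both cases, two servers see the same fixed first two coordinates, followed by independent uniform symbols.

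\subsubsection{The squeezing phase}
Server $n$ computes the row vector $v_n\Omega_n$. Since $v_n\Omega_nv_n^{\top}=0$, three entries determine it: the last two, together with the second (the first, if $n=2$). Servers 1 and 2 send these entries for both files. Server 3 sends the last two entries for both files, and the sum of the two second entries. Server 4 sends three sums. The download is $6+6+5+3=20$.

For the undesired file, servers 1 and 2 reveal $p\Omega_1p'^{\top}$ and $p\Omega_2p'^{\top}$. These add up to $v_3\Omega_3p'^{\top}$, which gives the missing entry of $v_3\Omega_3$. Then $v_4\Omega_4$ follows from the identity $\sum_nv_n\Omega_n=0$ over $\mathbb{F}_3$. So all sums can be resolved. For the desired file, servers $i$ and $j$ reveal $v_i\Omega_iv_j^{\top}$ and $v_i\Omega_jv_j^{\top}$, hence $v_i\Omega_1v_j^{\top}$ and $v_i\Omega_2v_j^{\top}$. The $v_n$ form a basis, so the file is recovered at rate $12/20=3/5$.

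\subsection{Two lemmas}

An {\it alternating $K$-form} on $\F^N$ is a multilinear map $\omega:(\F^N)^K\to\F$ that vanishes whenever two arguments are equal. Swapping two arguments changes its sign. For any basis $b_1,\dots,b_N$, the values $\omega(b_{\cK})$ on the $K$-subsets $\cK\subseteq[N]$ can be prescribed freely and determine $\omega$. We write $\omega(v,\cdot)$ for the $(K-1)$-form obtained by fixing the first argument to be $v$.

Take $s=\binom NK$, and index the rows of a file $W$ by the $K$-subsets of $[N]$. Server $n$ reads its share $Wg_n$ as the alternating form $\omega_n$ with $\omega_n(e_{\cK})=(Wg_n)_{\cK}$. The stored data are unchanged.

\begin{lemma}\label{lem:forms}
The forms $\omega_1,\dots,\omega_N$ have the following properties.
\begin{enumerate}
\item[(a)] For fixed $x_1,\dots,x_K\in\F^N$, the vector $(\omega_n(x_1,\dots,x_K))_{n\in[N]}$ lies in $\cC$.
\item[(b)] If $v,b_1,\dots,b_{N-1}$ is a basis of $\F^N$, then the values $\omega_n(v,b_{\cI})$ with $|\cI|=K-1$ determine $\omega_n(v,\cdot)$.
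\item[(c)] If $v_1,\dots,v_N$ is a basis of $\F^N$, then the forms $\omega_n(v_n,\cdot)$, $n\in[N]$, determine $W$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Expanding the $x_i$ in the standard basis writes this vector as a linear combination of the rows of $W{\bf G}$.

(b) Expand the free arguments in the given basis. Every term with a repeated argument vanishes.

(c) For a $K$-subset $\cK$, the codeword $(\omega_n(v_{\cK}))_n$ is known at each $n\in\cK$, because $v_n$ is then one of the arguments. These $K$ coordinates determine the codeword. So every $\omega_n(v_{\cK})$ is known, which gives every $\omega_n$, and hence $W$.
\end{IEEEproof}

For vectors $h_n=(h_{n1},h_{n2})\in\F^2$, $n\in[N]$, define the linear code
\[
\cC_h=\{(h_{n1}c_n+h_{n2}c'_n)_{n\in[N]}:c,c'\in\cC\}.
\]
It is the Schur product of $\cC$ with the code whose generator matrix has columns $h_n$.

\begin{lemma}\label{lem:h}
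If $N\geq K+2$ and $q\geq N-1$, there are pairwise linearly independent $h_1,\dots,h_N\in\F^2$ with $\dim\cC_h\leq\min\{N-1,2K\}$.
\end{lemma}

\begin{IEEEproof}
The linear relations among $g_1,\dots,g_{K+2}$ form a space of dimension two. Write a basis of it as the rows of a $2\times(K+2)$ matrix, and call the columns $h_1,\dots,h_{K+2}$. If two columns were dependent, some nonzero relation would involve at most $K$ of the $g_n$, contrary to the MDS property. Since $\F^2$ has $q+1\geq N$ lines through the origin, the list extends to $N$ pairwise independent vectors. By construction, the first $K+2$ coordinates of every word in $\cC_h$ sum to zero, so $\dim\cC_h\leq N-1$. Also $\cC_h$ is a linear image of $\cC\times\cC$, so $\dim\cC_h\leq2K$.
\end{IEEEproof}

\subsection{The scheme for general $N$ and $K$}\label{subsec:scheme}

Fix pairwise independent $h_1,\dots,h_N\in\F^2$ and an integer $d$ with $\dim\cC_h\leq d\leq N$. Fix a set $\cJ$ of $d$ coordinates that determine every word of $\cC_h$. Split the space as
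\[
\F^N=P\oplus Y,\qquad P=\mathrm{span}\{e_1,e_2\},\qquad Y=\mathrm{span}\{e_3,\dots,e_N\}.
\]
Identify $P$ with $\F^2$, and choose $f_n\in P$ with $\det(h_n,f_n)=1$. All these choices are public. Let $\omega_{mn}$ be the form that server $n$ holds for file $m$.

\subsubsection{The disguising phase (One masked vector per file)}
The user draws independent uniform linear maps $\varphi_1,\varphi_2:P\to Y$. The query is $Q_n=(v_{1n},v_{2n})$, where
\begin{equation}\label{eq:query}
v_{mn}=h_n+\varphi_m(h_n)+\begin{cases}e_n&\text{if } m=\theta \text{ and } n>T,\\ 0&\text{otherwise,}\end{cases}
\end{equation}
and $T=2$. For $i\neq j$, the vectors $h_i,h_j$ form a basis of $P$. Hence the four masks $\varphi_m(h_i),\varphi_m(h_j)$, $m\in[2]$, are independent and uniform on $Y$. Adding fixed elements of $Y$ does not change their distribution. This proves privacy.

\subsubsection{The squeezing phase (A fixed rule for adding symbols)}
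For each file $m$ and subsets $\cI\subseteq[3:N]$, server $n$ computes
\[
X_{mn}(\cI)=\omega_{mn}(v_{mn},e_{\cI})\quad(|\cI|=K-1),\qquad
Z_{mn}(\cI)=\omega_{mn}(v_{mn},f_n,e_{\cI})\quad(|\cI|=K-2).
\]
Per file there are $\mu=\binom{N-2}{K-1}$ symbols $X$ and $\sigma=\binom{N-2}{K-2}$ symbols $Z$, with $\sigma=0$ if $K=1$. The answer rule is:
\begin{itemize}
\item If $n\in\cJ$, send both $X_{1n}(\cI)$ and $X_{2n}(\cI)$. Otherwise send their sum.
\item If $n\leq K$, send both $Z_{1n}(\cI)$ and $Z_{2n}(\cI)$. Otherwise send their sum.
\end{itemize}
Since $L=K\binom NK=N(\mu+\sigma)$, the download is $D=L+d\mu+K\sigma$. Using $\sigma/(\mu+\sigma)=(K-1)/(N-1)$, the rate is
\begin{equation}\label{eq:Rd}
R=\frac{N(N-1)}{N(N-1)+K(K-1)+d(N-K)}.
\end{equation}

\subsubsection{Decoding}
Consider the undesired file first, and drop its index $m$. Put $\widehat x=x+\varphi(x)$ for $x\in P$, so that $v_n=\widehat h_n=h_{n1}\widehat e_1+h_{n2}\widehat e_2$. Then
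\[
X_n(\cI)=h_{n1}\,\omega_n(\widehat e_1,e_{\cI})+h_{n2}\,\omega_n(\widehat e_2,e_{\cI}).
\]
By Lemma~\ref{lem:forms}(a), the vector $(X_n(\cI))_n$ lies in $\cC_h$. The user has its coordinates in $\cJ$, and therefore knows all of them.

Next substitute $f_n=\widehat f_n-\varphi(f_n)$ into $Z_n(\cI)$. As $\omega_n$ is alternating and $\det(h_n,f_n)=1$, we have $\omega_n(\widehat h_n,\widehat f_n,e_{\cI})=\omega_n(\widehat e_1,\widehat e_2,e_{\cI})$. Thus
\begin{equation}\label{eq:key}
Z_n(\cI)=\omega_n(\widehat e_1,\widehat e_2,e_{\cI})-\omega_n(v_n,\varphi(f_n),e_{\cI}).
\end{equation}
Because $\varphi(f_n)\in Y$, the last term is a known linear combination of the symbols $X_n(\cdot)$ just recovered. As $n$ varies, the first term on the right forms a codeword of $\cC$, again by Lemma~\ref{lem:forms}(a). The user has $Z_n(\cI)$ for $n\leq K$, so \eqref{eq:key} gives $K$ coordinates of this codeword. These determine the codeword, and with it every $Z_n(\cI)$.

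All undesired symbols are now known. Subtracting them from the sums gives all desired symbols. Since $v_{\theta n},f_n,e_3,\dots,e_N$ is a basis, Lemma~\ref{lem:forms}(b) gives $\omega_{\theta n}(v_{\theta n},\cdot)$ for every $n$. Finally, $v_{\theta1}$ and $v_{\theta2}$ span the plane $\{x+\varphi_\theta(x):x\in P\}$, which is a complement of $Y$. Modulo this plane, $v_{\theta n}\equiv e_n$ for $n\geq3$. So $v_{\theta1},\dots,v_{\theta N}$ is a basis, and Lemma~\ref{lem:forms}(c) gives $W_\theta$.

We have arrived at the main theorem.

\begin{theorem}[{cf.~\cite[Theorem III.4]{STXZ}}]\label{thm:main}
Let $(M,N,T,K)=(2,N,2,K)$ with $N\geq K+2$. Every linear $(N,K)$-MDS storage code over $\F$ admits a zero-error PIR scheme of rate $\frac{N^2-N}{2N^2-2N+K^2-NK}$ if $N\leq2K$, and of rate $\frac{N^2-N}{N^2-N+2NK-K^2-K}$ if $N>2K$. When $q\geq N-1$, the file size is $L=K\binom NK$.
\end{theorem}

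\begin{IEEEproof}
For $q\geq N-1$, run the scheme with the vectors of Lemma~\ref{lem:h}. Put $d=N-1$ in \eqref{eq:Rd} if $N\leq2K$, and $d=2K$ otherwise. For smaller $q$, choose $r$ with $q^r\geq N-1$, and read each block of $r$ rows of a file as one row over $\mathbb{F}_{q^r}$. This commutes with encoding by ${\bf G}$, and ${\bf G}$ remains MDS, so the first case applies.
\end{IEEEproof}

\begin{remark}
The reason no combination matrices are needed is visible in \eqref{eq:key}. The redundant symbols $\omega_n(\widehat e_1,\widehat e_2,e_{\cI})$ depend on the random plane $\mathrm{span}\{\widehat e_1,\widehat e_2\}$, which a single server does not know. However, the fixed space $Y$ is a complement of every plane that can occur. One answer rule therefore works for all masks.
\end{remark}

\begin{remark}
The condition $q\geq N-1$ is already necessary for the $N\times2$ row-MDS matrix in~\cite{STXZ}, where the combination matrices also use $q\geq\binom{N-1}{K-1}$. Only the $Y$-components in \eqref{eq:query} need to be transmitted. The upload per server thus falls from $2\binom{N-1}{K-1}\binom NK$ symbols to $2(N-2)$.
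\end{remark}

\section{GRS storage only changes $d$}\label{sec:grs}

A GRS code consists of the words $(w_nF(\alpha_n))_{n\in[N]}$, where $F\in\F[z]$ has degree less than $K$. Here the $\alpha_n\in\F$ are fixed and distinct, and the $w_n\in\F$ are fixed and nonzero.

\begin{theorem}[{cf.~\cite[Theorem IV.4 and Remark IV.6]{STXZ}}]\label{thm:grs}
Let $(M,N,T,K)=(2,N,2,K)$ with $N\geq K+2$. If the storage code is GRS, or if $K=2$, there is a zero-error PIR scheme with $L=K\binom NK$ and rate $\frac{N^2-N}{N^2+KN-2K}$.
\end{theorem}

\begin{IEEEproof}
We choose the $h_n$ as in~\cite{FGHK,STXZ}. For a GRS code, take $h_n=(1,\alpha_n)$. Every word of $\cC_h$ then has the form $(w_nF(\alpha_n))_n$ with $\deg F\leq K$. For $K=2$, take $h_n=g_n$. Then $\cC_h$ is spanned by $(g_{n1}^2)_n$, $(g_{n1}g_{n2})_n$, and $(g_{n2}^2)_n$. In both cases $\dim\cC_h\leq K+1$, and we put $d=K+1$ in \eqref{eq:Rd}.
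\end{IEEEproof}

This completes the proof of \eqref{eq:rates}.

\section{A converse bound for linear schemes}\label{sec:conv}

A scheme is {\it linear} if $A_n=V_{1n}W_{1n}+V_{2n}W_{2n}$, where the matrices $V_{1n},V_{2n}$ are determined by $Q_n$. They may also depend on public randomness that is independent of $\theta$, the queries, and the files. The schemes above are linear. In this section $s$ is arbitrary.

The symbol $u^{\top}Wg_n$ is the linear functional of $W$ given by $u\otimes g_n\in\F^s\otimes\F^K$. We therefore estimate the span of such tensors. The lower bound below is a linear version of an entropy estimate used in~\cite{SJ3,STXZ}. For $K=2$, the second upper bound takes the place of~\cite[Lemma 1]{SJ3} and~\cite[Lemma VI.4]{STXZ}.

\begin{lemma}\label{lem:rank}
For subspaces $U_1,\dots,U_N\subseteq\F^s$, put
\[
\rho=\dim\sum_{n}U_n\otimes g_n,\qquad a_i=\dim U_i,\qquad b_{ij}=\dim(U_i+U_j)-\dim U_i.
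\]
Then $\rho\leq\sum_na_n$, and $\rho\leq Ka_i+\sum_{j\neq i}b_{ij}$ for every $i$. Moreover, for distinct $n_1,\dots,n_{K-1},i,j$,
\[
\rho\geq a_{n_1}+\dots+a_{n_{K-1}}+a_i+b_{ij}.
\]
\end{lemma}

\begin{IEEEproof}
The first bound is subadditivity of dimension. For the second, $U_i\otimes\F^K$ has dimension $Ka_i$ and contains $U_i\otimes g_i$. Modulo this space, $U_j\otimes g_j$ has dimension $b_{ij}$.

For the third, take a nonzero linear functional $\lambda$ on $\F^K$ that kills $g_{n_1},\dots,g_{n_{K-1}}$. By the MDS property, $\lambda(g_i)$ and $\lambda(g_j)$ are nonzero. Apply the map $u\otimes g\mapsto\lambda(g)u$ to $\sum_nU_n\otimes g_n$. The kernel contains the direct sum of the spaces $U_{n_k}\otimes g_{n_k}$, and the image contains $U_i+U_j$.
\end{IEEEproof}

\begin{theorem}\label{thm:conv}
Let $(M,N,T,K)=(2,N,2,K)$ with $N\geq K+2$, and let the storage be as in Section~\ref{sec:pre}. Every zero-error linear scheme has rate at most $\frac{N^2-N}{N^2+KN-2K}$, even if the download is measured by $\sum_nH(A_n)$. The bound is attained if the code is GRS or $K=2$.
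\end{theorem}

\begin{IEEEproof}
Let $U_n$ be the row space of $V_{2n}$. Then $\rho$ is the rank of the map from $W_2$ to the answers. Let $a$ be the average of $\mathbb{E}[a_i]$ over all $i$, and let $b$ be the average of $\mathbb{E}[b_{ij}]$ over all ordered pairs $i\neq j$. By privacy, $a$ and $b$ do not depend on $\theta$.

If $\theta=2$, correctness forces $\rho=L$. Averaging the two upper bounds of Lemma~\ref{lem:rank} gives
\[
L\leq Na,\qquad L\leq Ka+(N-1)b.
\]
If $\theta=1$, correctness forces every pair $(W_1,W_2)$ with all answers zero to have $W_1=0$. So the map from both files to the answers has rank $L+\rho$. This rank is the entropy of the answers conditioned on the matrices. Hence $\sum_nH(A_n)\geq L+\mathbb{E}[\rho]\geq L+Ka+b$, by averaging the lower bound. Finally,
\[
(N-1)(Ka+b)=\big(Ka+(N-1)b\big)+K(N-2)a\geq L+\frac{K(N-2)}{N}L.
\]
The download for $\theta=1$ is therefore at least $\frac{N^2+KN-2K}{N^2-N}L$. By privacy it is the same for $\theta=2$. Theorem~\ref{thm:grs} gives the last assertion.
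\end{IEEEproof}

\section{Beyond two colluding servers}\label{sec:T}

Let $1\leq K,T<N$, and let the storage code be GRS over a field with $q\geq N+T-1$. Server $n$ can divide its data by $w_n$, so assume $w_n=1$. Keep $s=\binom NK$. Each row of $W_m{\bf G}$ is the evaluation of a polynomial of degree less than $K$. Hence $\omega_{mn}=\omega_m^{(\alpha_n)}$, where $\omega_m^{(z)}$ is a polynomial in $z$ of degree less than $K$ whose coefficients are alternating $K$-forms.

\subsubsection{The disguising phase}
Set $P=\mathrm{span}\{e_1,\dots,e_T\}$ and $Y=\mathrm{span}\{e_{T+1},\dots,e_N\}$. Let
\[
h(z)=e_1+ze_2+\dots+z^{T-1}e_T,\qquad h_n=h(\alpha_n).
\]
Use the queries \eqref{eq:query}, with independent uniform linear maps $\varphi_1,\varphi_2:P\to Y$. Any $T$ of the $h_n$ form a basis of $P$. The masks of any $T$ servers are thus independent and uniform on $Y$, which proves privacy. As before, $v_{\theta1},\dots,v_{\theta T}$ span a complement of $Y$, modulo which $v_{\theta n}\equiv e_n$ for $n>T$. So the desired query vectors form a basis of $\F^N$.

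\subsubsection{The squeezing phase}
Choose distinct $\beta_1,\dots,\beta_{T-1}\in\F$ different from all $\alpha_n$, and put $b_i=h(\beta_i)$. For $\cS\subseteq[T-1]$ and $\cI\subseteq[T+1:N]$ with $|\cS|+|\cI|=K-1$, server $n$ computes
\[
X_{mn}(\cS,\cI)=\omega_{mn}(v_{mn},b_{\cS},e_{\cI}),\qquad m\in[2].
\]
It sends both symbols if $n\leq T+|\cI|$, and their sum otherwise.

\begin{theorem}\label{thm:T}
Let $M=2$ and $1\leq K,T<N$. For every GRS storage code over a field with $q\geq N+T-1$, this is a zero-error PIR scheme against $T$ colluding servers, of rate
\[
R=\frac{N(N-1)}{2N(N-1)-(N-K)(N-T)}.
\]
\end{theorem}

\begin{IEEEproof}
Privacy was shown above. Consider the undesired file, drop its index, and again write $\widehat x=x+\varphi(x)$. The polynomial
\[
F_{\cS,\cI}(z)=\omega^{(z)}\big(\widehat{h(z)},\widehat b_{\cS},e_{\cI}\big)
\]
has degree at most $K+T-2$. It vanishes at $\beta_i$ for $i\in\cS$, since two arguments then coincide. Expanding $\widehat b_i=b_i+\varphi(b_i)$ with $\varphi(b_i)\in Y$ writes $F_{\cS,\cI}(\alpha_n)$ as a known linear combination of symbols $X_n(\cS',\cI')$ with $\cI'\supseteq\cI$. For $n\leq T+|\cI|$, all these symbols were sent separately. The user thus knows $F_{\cS,\cI}$ at $|\cS|+T+|\cI|=K+T-1$ distinct points and can interpolate it.

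The vectors $v_n,\widehat b_1,\dots,\widehat b_{T-1},e_{T+1},\dots,e_N$ form a basis, because the first $T$ reduce modulo $Y$ to a Vandermonde basis of $P$. By Lemma~\ref{lem:forms}(b), the values $F_{\cS,\cI}(\alpha_n)$ determine $\omega_n(v_n,\cdot)$, and hence all undesired symbols. Subtracting these gives all desired symbols. Likewise $v_{\theta n},b_1,\dots,b_{T-1},e_{T+1},\dots,e_N$ is a basis, so parts (b) and (c) of the lemma give $W_\theta$.

For each pair $(\cS,\cI)$, exactly $N-T-|\cI|$ servers send a sum. Each element of $[T+1:N]$ is absent from $\cI$ for $\binom{N-2}{K-1}$ pairs. Therefore $D=2L-(N-T)\binom{N-2}{K-1}$. With $L=N\binom{N-1}{K-1}$, this is the stated rate.
\end{IEEEproof}

\begin{remark}
The rate satisfies
\[
\frac1R=1+\frac{K+T-1}{N}-\frac{(K-1)(T-1)}{N(N-1)}.
\]
It exceeds the conjectured value \eqref{eq:conj} whenever $K,T\geq2$ and $K+T\leq N$. For $K=N-1$ it equals the capacity $\frac{N^2-N}{2N^2-3N+T}$ found in~\cite{SJ3}. It is not the capacity in general: for $(M,N,T,K)=(2,4,3,2)$ it is $6/11$, whereas~\cite{SJ3} achieves $4/7$.
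\end{remark}

\begin{remark}
The $\epsilon$-error scheme of~\cite[Theorem VII.5]{STXZ} downloads $L+\sum_{t=1}^T\binom{N-T}{K-t}\lambda_t$ symbols. There $\lambda_1=\min\{K+T-1,N\}$, and $\lambda_t=\binom{T-1}{t-1}\min\{N,KT/t\}$ for $t\geq2$. Grouping our symbols by $t=|\cS|+1$ gives the same expression with $\binom{T-1}{t-1}(K+T-t)$ in place of $\lambda_t$. Every nonzero term has $K+T-t\leq N$ and $KT-t(K+T-t)=(K-t)(T-t)\geq0$. So our download is never larger. For $(2,6,3,3)$, the rate rises from $4/7$ to $10/17$.
\end{remark}

\section{Conclusion}

Reading the stored shares as alternating forms reduces the two-file disguise-and-squeeze theorem to an additive mask, a fixed rule for adding symbols, and the identity \eqref{eq:key}. For two GRS-coded files, the scheme extends with zero error to every $T<N$ when $q\geq N+T-1$. It is optimal among zero-error linear schemes when $T=2$ and $N\geq K+2$. We have not revisited the multi-file and restricted-collusion variants in~\cite{STXZ}. The following questions are left open.
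\begin{itemize}
\item Does the bound of Theorem~\ref{thm:conv} hold for nonlinear schemes?
\item For which parameters with $T\geq3$ is the rate of Theorem~\ref{thm:T} optimal among linear schemes?
\item Can the same rates be reached with zero error and a file size polynomial in $N$, uniformly in $K$?
\end{itemize}

\end{document}
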